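# The Exact Noise Tolerance of Interactive Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much adversarial noise a pairwise comparison oracle may have before it stops saving labels. Consider a class of VC dimension $d$ and disagreement coefficient $\theta$, under Tsybakov label noise with exponent $\kappa$. Xu, Zhang, Miller, Singh and Dubrawski (2017) reach error $\varepsilon$ with confidence $1-\delta$ using a number of labels independent of $d$, provided the comparison noise is $O(\varepsilon^{2\kappa}\delta)$. We show that the exact threshold is $\frac34\varepsilon^2$, for every $\kappa$ and all small $\delta$. Below it, for $\kappa>1$, our algorithm uses the optimal $O(\varepsilon^{2-2\kappa}\log(1/\delta))$ labels, and it uses $\tilde O(\theta d)$ comparisons instead of $\tilde O(\theta d+\theta\varepsilon^{2-2\kappa})$. Above it, a proper learner can need $\Omega(d\varepsilon^{2-2\kappa})$ labels. For $\kappa>1$ the algorithm uses a very large unlabeled pool, and we prove that this is unavoidable. With polynomial pools the threshold is $\Theta(\varepsilon^{\kappa+1})$. We attain it with the same number of labels and a near-optimal total of $\tilde O(\theta d+\varepsilon^{2-2\kappa})$ queries.

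## 1 Introduction

An expert who finds it hard to label an instance can often say which of two instances is more likely to be positive. A learner with both kinds of feedback can use comparisons to order the data and labels to locate the boundary in that order. Its label cost may then be as low as that of a one-dimensional problem.

Xu et al. [12] proved this for comparisons that are wrong on an adversarially chosen fraction $\nu'$ of pairs. Under the Tsybakov noise condition (TNC), their algorithm A²-ADGAC learns any VC class with $\tilde O(\varepsilon^{2-2\kappa})$ labels and $\tilde O(\theta d+\theta\varepsilon^{2-2\kappa})$ comparisons, if $\nu'=O(\varepsilon^{2\kappa}\delta)$ [12, Theorem 6].

Their lower bounds leave two gaps. The requirement $\nu'=O(\varepsilon^2)$ is shown only for learners that threshold the oracle's score, and it is far from $\varepsilon^{2\kappa}\delta$. Also, their lower bound on the total number of queries has no factor $\theta$ in either term. Other work on comparison queries assumes exact or stochastically perturbed comparisons [7, 9]. To our knowledge, [12] remains the best result for adversarial comparisons and general classes.

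**Our Contributions:** We close both gaps with a procedure called List Decoding from Adversarial Comparisons (LDAC). At each scale it uses comparisons alone to reduce the version space to a constant number of candidates. Labels are needed only to choose among them.

- The algorithm A²-LDAC tolerates $\nu'\le(\frac34-\gamma)\varepsilon^2$ for any fixed $\gamma>0$, under both TNC and adversarial label noise. It uses $\tilde O(\theta d)$ comparisons. For $\kappa>1$ its label complexity is optimal up to a constant (Theorem 7).
- The constant $\frac34$ is exact. Above it, $\Omega(d\varepsilon^{2-2\kappa})$ labels can be necessary even with unlimited comparisons (Theorem 11).
- With a pool of the size used in [12], up to logarithmic factors, we tolerate $\nu'=O(\varepsilon^{\kappa+1})$. This is optimal for polynomial pools. For large $d$, we also determine the label complexity between the two thresholds up to logarithmic factors (Theorems 8 and 9).
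- The total of $\tilde O(\theta d+\varepsilon^{2-2\kappa})$ queries is optimal up to logarithmic factors (Theorem 10).

**Table 1.** Learning a generic class. Query counts omit constant and logarithmic factors.

| Label noise | Work | Pool | # Label | # Comparison | Tolerated $\nu'$ |
|---|---|---|---|---|---|
| TNC | [12] | polynomial | $\varepsilon^{2-2\kappa}$ | $\theta d+\theta\varepsilon^{2-2\kappa}$ | $c\varepsilon^{2\kappa}\delta$ |
| TNC | **Theorem 8(a)** | polynomial | $\varepsilon^{2-2\kappa}$ | $\theta d+\varepsilon^{2-2\kappa}$ | $c\varepsilon^{\kappa+1}$ |
| TNC | **Theorem 7** | unrestricted | $\varepsilon^{2-2\kappa}$ | $\theta d$ | $(\frac34-\gamma)\varepsilon^2$ |
| Adversarial | [12] | polynomial | $1$ | $\theta d$ | $c\varepsilon^2\delta$ |
| Adversarial | **Theorem 7** | polynomial | $1$ | $\theta d$ | $(\frac34-\gamma)\varepsilon^2$ |

## 2 Preliminaries

**Notations:** Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,1\}$ of VC dimension at most $d$, where $d\ge1$. Let $P$ be the unknown distribution of instances and $h^*\in\mathbb C$ the target. Write
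$$\Delta(h,g)=P(h\ne g),\qquad p(h)=P(h=1),\qquad \bar y(x)=\mathbb E[Y\mid X=x].$$
Let $\mathsf{DIS}(V)$ be the set of points on which some two members of $V$ disagree, and let $B(h^*,r)$ be the closed $\Delta$-ball in $\mathbb C$. Put
$$\theta=\max\Big\{2,\ \sup_{r\ge\varepsilon}P\big(\mathsf{DIS}(B(h^*,r))\big)/r\Big\}.$$
In [12] the supremum is over all $r>0$, which can only make it larger.

Throughout, $\varepsilon,\delta\in(0,\frac18]$ and $\gamma\in(0,\frac12]$. Hidden constants depend only on $\gamma$ and on the noise parameters $\kappa,\mu$. We make the usual measurability assumptions.

**Problem Setup:** The learner sees the instances of an i.i.d. pool $(X_1,Y_1),(X_2,Y_2),\dots$. A label query reveals $Y_t$, and repeating it gives no new information. A comparison query returns $Z(X_t,X_{t'})\in\{-1,1\}$, where $1$ means that the first argument is ranked higher. The law of the answer depends only on the two instances. Given the instances, answers for different pairs are independent of each other and of the labels. The oracle may be deterministic, asymmetric or intransitive.

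**Condition 1 (Adversarial labels).** $\Pr[Y\ne h^*(X)]\le\nu$.

**Condition 2 (TNC).** We have $h^*(x)\bar y(x)\ge0$ for all $x$. Moreover, for some $\kappa\ge1$ and $\mu\in(0,1]$,
$$P\big(|\bar y|<\mu q^{\kappa-1}\big)\le q\qquad\text{for all }q\in(0,1].$$

**Condition 3 (Adversarial comparisons).** $\Pr[Z(X,X')(h^*(X)-h^*(X'))<0]\le\nu'$ for independent $X,X'\sim P$.

Condition 2 is the standard margin form of TNC. Xu et al. state TNC as an excess-risk inequality over $\mathbb C$, but their proof uses the margin form. The margin form is equivalent to that inequality over all classifiers [6].

As in [12], the learner is *proper*: it must output $\hat h\in\mathbb C$. We say that it *learns with $\ell$ labels and $m$ comparisons* if:

- it never requests more than $\ell$ labels;
- $\Delta(\hat h,h^*)\le\varepsilon$ on an event of probability at least $1-\delta$;
- conditionally on that event, it makes at most $m$ comparisons in expectation.

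**Known Tools:**

- **(F1)** [1] On any tournament with $m$ vertices, randomized Quicksort makes $O(m\log m)$ comparisons in expectation. For any assignment of signs to the vertices, the expected number of pairs in which the output puts a positive below a negative equals the number of such pairs in the tournament.
- **(F2)** [10] Let $\beta,\xi\in(0,\frac12]$. Let $\hat\Delta$ be the empirical distance on $C\beta^{-2}\xi^{-1}(d\log\frac1\xi+\log\frac1\delta)$ points, for a large absolute constant $C$. With probability at least $1-\delta$, $|\hat\Delta-\Delta|\le\beta\max\{\Delta,\xi\}$ on $\mathbb C\times\mathbb C$.
- **(F3)** [3, Section 3] Suppose a class of $[0,N]$-valued functions has at most $\Pi$ distinct restrictions to any $K$ observations. With probability at least $1-\delta$, all its empirical means over $K$ i.i.d. observations are within $O(N\sqrt{\log(2\Pi/\delta)/K})$ of their expectations.

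## 3 List Decoding from Adversarial Comparisons (LDAC)

Fix $N=\lceil12/\gamma\rceil$ and $\beta=1/N$, so that $\gamma/13\le\beta\le\gamma/12$. In this section we are given an empirical distance satisfying
$$|\hat\Delta-\Delta|\le\beta\max\{\Delta,\varepsilon\}\quad\text{on }\mathbb C\times\mathbb C.\tag{1}$$
Call $(V,r)$ *valid* if $\varepsilon\le r\le\frac14$, $h^*\in V\subseteq\mathbb C$, and $V$ has $\Delta$-diameter at most $8r$.

### 3.1 Algorithm Description

To *sort* a set of points means to run randomized Quicksort, presenting each pair to the oracle in random order, as in [12]. For a list $x_1,\dots,x_m$ in increasing order, the number of *inversions* of $h$ is
$$I(h)=\#\{t<t':h(x_t)=1,\ h(x_{t'})=-1\}.$$
Suppose we draw $n$ fresh points and sort those that lie in a fixed region. Then (F1) and Condition 3 give
$$\mathbb E\,I(h^*)\le\nu'n^2/2.\tag{2}$$

**Subroutine 1: LDAC$(V,r,\delta)$**

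1. Set $n=\lceil8N^5/r\rceil$ and $K=\lceil C(d\log\frac1r+\log\frac1\delta)\rceil$, with $C=C(\gamma)$ large.
2. For $l=1,\dots,K$, draw $n$ fresh points and sort those in $\mathsf{DIS}(V)$. Let $I_l$ count inversions in this list.
3. Define
$$\hat L(h)=\frac1K\sum_{l=1}^K\min\Big\{\frac{2I_l(h)}{(nr)^2},\,N\Big\},\qquad V'=\{h\in V:\hat L(h)\le\tfrac34-\gamma+\beta\}.$$
4. Greedily collect a set $H\subseteq V'$ whose pairwise $\hat\Delta$-distances exceed $(1-2\beta)r$. Stop when $H$ is maximal or $|H|=8N^2$.
5. Return $H$. If $V'$ is empty, return any singleton subset of $V$.

To choose from $H$ we use a *labeler*. Put
$$U=\mathsf{DIS}(H),\quad A=64N^2,\quad q=\frac{\beta r}{1000},\quad \tau=\mu q^{\kappa-1},\quad n_0=\Big\lceil\frac{160AN^2}{r}\Big\rceil.$$
A labeler draws $n\ge n_0$ fresh points, keeps the set $S$ of those in $U$, and predicts a sign $\hat y(x)$ for each $x\in S$. If $|S|>50Arn$, it makes no query and predicts $-1$ everywhere. Otherwise it follows one of these rules.

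- **Direct** ($n=n_0$). Request the labels of $S$ and return them.
- **Vote** ($n=n_0$). This is the discretization of Hanneke and Yang [6], which simulates the repeated queries of Kääriäinen [8].
  - Draw a separate unlabeled sample as in (F2), with relative accuracy $\frac12$, scale $\xi=q\tau/4$ and failure probability $0.02$.
  - For each labeling of that sample realized by $\mathbb C$, choose one representative classifier. Partition $\mathcal X$ into *cells* according to the values of all the representatives.
  - For each $x\in S$, scan fresh points until $k=\lceil8\tau^{-2}\ln(Ar/q)\rceil$ of them fall in the cell of $x$. Request their labels and predict the majority.
- **Group I and Group II** (group size $b$, and $n=\lfloor b/q\rfloor$). These adapt the grouping step of [12].
  - Sort $S$, request its labels, and cut the list into consecutive groups of size $b$. Predict arbitrarily on an incomplete last group.
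  - On each full group $G$, predict a vector $v\in\mathcal F_G$ maximizing $\sum_{x\in G}v_xY_x$.
  - In Group I, $\mathcal F_G$ consists of the two constant vectors. In Group II, it also contains every restriction to $G$ of a member of $\mathbb C$ in which one of the two signs occurs at most $s=\lfloor50\nu'n^2/b\rfloor$ times.

**Subroutine 2: Select$(H,r,\delta)$**

1. Run the labeler $\lceil C\log(N/\delta)\rceil$ times independently, with $C$ a large absolute constant.
2. In each run, give each $h\in H$ the score $\frac1n\#\{x\in S:h(x)\ne\hat y(x)\}$.
3. Return a member of $H$ with the smallest median score.

### 3.2 Theoretical Analysis of LDAC

The constant $\frac34$ comes from the following inequality. It says that classifiers with few inversions and similar numbers of positives must be close on average.

**Lemma 4.** Let $h_1,\dots,h_N$ label an ordered list. Let $k_i$ be the number of positives of $h_i$, and let $D_{ij}$ be the Hamming distance between $h_i$ and $h_j$ on the list. Then
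$$\frac34\Big(\frac1{N^2}\sum_{i,j}D_{ij}\Big)^2\le\frac2N\sum_iI(h_i)+\operatorname{Var}(k),$$
where $\operatorname{Var}(k)$ is the variance of $k_i$ for uniformly random $i$.

**Theorem 5.** Suppose that (1) holds, $(V,r)$ is valid, and Condition 3 holds with $\nu'\le(\frac34-\gamma)r^2$. With probability at least $1-\delta$, the output of LDAC contains an $h$ with $\Delta(h,h^*)\le(1-\beta)r$. LDAC uses no labels, and makes $O(K\theta\log\theta)$ comparisons in expectation.

**Theorem 6.** Let $(V,r)$ be valid and let $H\subseteq V$ satisfy $1\le|H|\le8N^2$. There are constants $c,C>0$ for which the following holds in each row of the table. With probability at least $1-\delta$, Select returns $g$ with
$$\Delta(g,h^*)\le\min_{h\in H}\Delta(h,h^*)+\beta r.$$

| Labeler | Assumptions | Labels per run |
|---|---|---|
| Direct | Condition 1, $\nu\le\gamma r/1300$ | $O(1)$ |
| Vote | Condition 2 | $O(r^{2-2\kappa})$ |
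| Group I | Conditions 2 and 3, $\nu'\le cr^{\kappa+1}$ | $O(b)$, where $b=\lceil Cr^{2-2\kappa}\rceil$ |
| Group II | Conditions 2 and 3, $\nu'\le r^2$ | $O(b)$, where $b=\lceil C(r^{2-2\kappa}+d\nu'r^{-2\kappa}\log\frac dr)\rceil$ |

Direct and Vote use no comparisons. A run of Group I or II uses $O(b\log b)$ comparisons in expectation.

## 4 A²-LDAC: Learning of Generic Hypothesis Class

We place the two subroutines in a disagreement-based loop in the style of A² [2].

**Algorithm 3: A²-LDAC**

1. Use (F2) to compute $\hat\Delta$ satisfying (1) with probability at least $1-\delta/2$. Set $V=\mathbb C$.
2. Let $J\ge0$ be the least integer with $2^J\varepsilon\ge\frac18$. For $j=J,J-1,\dots,0$, put $r_j=2^j\varepsilon$ and $\delta_j=\delta/(8(j+1)^2)$, and do the following.
   - $H\leftarrow\text{LDAC}(V,r_j,\delta_j)$.
   - $g\leftarrow\text{Select}(H,r_j,\delta_j)$.
   - $V\leftarrow\{h\in V:\hat\Delta(h,g)\le3r_j/2\}$.
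3. Output the last $g$.

Define
$$Q=\theta\log\theta\,\log\tfrac1\varepsilon\,\big(d\log\tfrac1\varepsilon+\log\tfrac1\delta\big),\qquad
\Lambda_\kappa=\begin{cases}\varepsilon^{2-2\kappa}\log\frac1\delta,&\kappa>1,\\[2pt] \log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}{\delta},&\kappa=1.\end{cases}$$

**Theorem 7 (Main theorem).** Suppose that Condition 3 holds with $\nu'\le(\frac34-\gamma)\varepsilon^2$.

(a) Under Condition 2, A²-LDAC with Vote learns with $O(\Lambda_\kappa)$ labels and $O(Q)$ comparisons.

(b) Under Condition 1 with $\nu\le\gamma\varepsilon/1300$, A²-LDAC with Direct learns with $O(\Lambda_1)$ labels and $O(Q)$ comparisons. It uses $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ pool points.

Unlabeled points are free in this model, but Vote may scan a number of them that is doubly exponential in $d$. If repeated queries at one point gave independent labels, Vote could simply query $x$ itself $k$ times, and the pool in (b) would suffice. The next theorem keeps the pool small without that assumption.

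**Theorem 8 (Polynomial pool).** Suppose that Conditions 2 and 3 hold.

(a) There is $c=c(\kappa,\mu)>0$ such that, if $\nu'\le c\varepsilon^{\kappa+1}$, then A²-LDAC with Group I and $\gamma=\frac12$ learns with $O(\Lambda_\kappa)$ labels and $O(Q+\Lambda_\kappa\log\frac1\varepsilon)$ comparisons. It uses $O((d\log\frac1\varepsilon+\Lambda_\kappa)/\varepsilon)$ pool points.

(b) Suppose that a bound $\nu'\le(\frac34-\gamma)\varepsilon^2$ is known, and put
$$\Lambda'=\Lambda_\kappa+d\nu'\varepsilon^{-2\kappa}\log\tfrac d\varepsilon\,\log\tfrac1\delta.$$
Then A²-LDAC with Group II learns with $O(\Lambda')$ labels and $O(Q+\Lambda'\log\frac d\varepsilon)$ comparisons. It uses $O((d\log\frac1\varepsilon+\Lambda')/\varepsilon)$ pool points.

For $\kappa>1$, part (a) already improves all three quantities in [12, Theorem 6]. The tolerance grows by a factor of order $\varepsilon^{1-\kappa}/\delta$. The comparison term $\theta\varepsilon^{2-2\kappa}$ loses its factor $\theta$. The label bound loses all its logarithms in $1/\varepsilon$ and $\theta$.

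## 5 Lower Bounds

In this section the learner may know $P$. Its query budgets and success probability must hold for every target in the class.

### 5.1 Lower Bound on Label Complexity

For $\kappa>1$ and small $\varepsilon,\delta$, $\Omega(\varepsilon^{2-2\kappa}\log\frac1\delta)$ labels are necessary even when $\nu'=0$ [12, Theorem 10]. Theorems 7(a) and 8(a) match this bound. A limited pool leads to a second bound.

**Theorem 9.** Let $\kappa>1$, $d\ge10$ and $(5\varepsilon)^{\kappa+1}\le\nu'\le\varepsilon^2$. There is a family of problems satisfying Conditions 2 and 3, with VC dimension at most $d$ and $\theta\le5$, for which the following holds. Any learner that uses only the first $n$ pool points and has error at most $\varepsilon$ with probability at least $\frac78$ needs
$$\Omega\Big(\min\Big\{d\nu'\varepsilon^{-2\kappa},\ \frac{2^{d/2}}{\log(2n+1)}\Big\}\Big)$$
labels. This holds even for improper learners with unlimited comparisons.

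In this range of $\nu'$, a label bound independent of $d$ therefore requires a pool that is doubly exponential in $d$. For polynomial pools and $d\ge C\log(1/\varepsilon)$, the first term is the minimum. Together with the bound of [12], this shows that Theorem 8(b) is tight there up to logarithmic factors.

### 5.2 Lower Bound on Total Query Complexity

**Theorem 10.** Let $d\ge1$ and $k\ge32$ be integers, and let $\varepsilon\le1/(k\log_2k)$. There is a family of problems with $\nu=\nu'=0$, VC dimension at most $d$ and $\theta\le k\log_2k$, on which reaching error $\varepsilon$ with probability at least $\frac12$ requires at least $dk/(16e)$ queries in total.

By Markov's inequality, the same order of bound applies when comparisons are counted as in Section 2. Combined with Section 5.1, it shows that the total $\tilde O(\theta d+\varepsilon^{2-2\kappa})$ is optimal in the worst case, up to logarithmic factors.

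### 5.3 Adversarial Noise Tolerance of Comparisons

**Theorem 11.** Let $\kappa\ge1$, $\mu\in(0,1]$, $d\ge d_0(\gamma)$ and $\nu'=(\frac34+\gamma)\varepsilon^2$. There is a family of problems satisfying Conditions 2 and 3, with VC dimension at most $d$ and $\theta\le4$, for which the following holds. Any proper learner with error at most $\varepsilon$ with probability at least $\frac78$ needs $\Omega(d\varepsilon^{2-2\kappa})$ labels, even with an unlimited pool and unlimited comparisons.

For $\kappa=\mu=1$ the labels are noiseless, so the constant in Theorem 7(b) is exact too. The constant $\frac34$ concerns proper learners. Applying the construction with $2\varepsilon$ in place of $\varepsilon$ shows that improper learners cannot improve the order $\varepsilon^2$ either.

## 6 Conclusion

Adversarial comparisons remove the dimension from the label complexity up to noise level $\frac34\varepsilon^2$, and not beyond it. Under TNC with a polynomial pool, the corresponding level is $\Theta(\varepsilon^{\kappa+1})$. In both cases the tolerance can be attained with a near-optimal total number of queries. Like A²-ADGAC, our algorithm is not computationally efficient in general. We do not address whether these thresholds can be reached in polynomial time for halfspaces.

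## Appendix A Our Techniques

**Lists before labels:** ADGAC sorts and labels points from the whole disagreement region, whose mass can be of order $\theta r$. The disagreement region of our list has mass $O(r)$. This removes $\theta$ from every cost that depends on the label noise. The bound on the list size is modeled on Plotkin's double counting for codes [11].

**Truncation:** A single Quicksort run controls inversions only in expectation, which is the source of the factor $\delta$ in the tolerance of [12]. We average truncated losses over many short runs. The list bound involves only $N$ classifiers at a time, so truncating at $N$ does not affect the constant.

**Two thresholds:** At scale $r$, labels may carry a total signal of only $r^\kappa$. Comparisons can misplace a mass of $\nu'/r$, which can cancel that signal once $\nu'$ reaches $r^{\kappa+1}$. A large pool lets the learner denoise each point before averaging, and the cancellation disappears.

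## Appendix B Additional Related Work

Kane et al. [9] analyze exact comparisons through the inference dimension. Hopkins et al. [7] extend that approach to Massart and Tsybakov-type noise. In both models, comparisons carry information about the order within each class. Condition 3 gives no such information, so those results do not apply here. Learning from labels alone is treated in [4, 6].

Theorem 12 of [12] shows that a score with comparison error $\nu'$ has a threshold with error at most $\sqrt{\nu'}$. That threshold classifier need not belong to $\mathbb C$. Lemma 4 instead bounds how many separated classifiers can fit one order. The information-theoretic step in Theorem 11 is a standard use of Fano's inequality, as in [5].

## Appendix C Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* Let $z_{it}=\mathbf 1\{h_i(x_t)=1\}$, and write $\mathbb E_i$ for the average over $i$. Put $f_t=\mathbb E_iz_{it}$ and $F(u)=\#\{t:f_t>u\}$. For $t<t'$,
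$$\mathbb E_i\,z_{it}(1-z_{it'})\ge\min\{f_t,f_{t'}\}-\mathbb E_i\,z_{it}z_{it'}.$$
The right side is symmetric in $t,t'$ and vanishes when $t=t'$. Summing gives
$$2\,\mathbb E_iI(h_i)\ge\sum_{t,t'}\min\{f_t,f_{t'}\}-\mathbb E_ik_i^2=\int_0^1F^2-\mathbb E_ik_i^2.$$
Since $\mathbb E_ik_i=\int_0^1F$, we obtain
$$2\,\mathbb E_iI(h_i)+\operatorname{Var}(k)\ge\int_0^1F^2-\Big(\int_0^1F\Big)^2.\tag{3}$$
On the other hand,
$$\frac1{N^2}\sum_{i,j}D_{ij}=\sum_t2f_t(1-f_t)=\int_0^1(2-4u)F(u)\,du.$$
The function $2-4u$ has integral $0$ on $[0,1]$, and its square has integral $\frac43$. Subtract the mean of $F$ and apply Cauchy–Schwarz. The square of the last integral is then at most $\frac43$ times the right side of (3). ∎

*Proof of Theorem 5.* Let $L(h)=\mathbb E\hat L(h)$. By (2), $L(h^*)\le\nu'/r^2\le\frac34-\gamma$.

**Uniform convergence.** Treat each sorted batch as one observation. The losses of $h$ depend only on its values at the $Kn$ points. By Sauer's lemma there are at most $(eKn/d)^d$ loss vectors. By (F3) and the choice of $K$, with probability at least $1-\delta$,
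$$\sup_{h\in V}|\hat L(h)-L(h)|\le\beta.$$
On this event $h^*\in V'$, and
$$L(h)\le\tfrac34-\gamma+2\beta\le\tfrac34-10\beta\qquad\text{for all }h\in V'.\tag{4}$$

**Separated classifiers have large loss.** Fix any $h_1,\dots,h_N\in V$ with pairwise distances at least $(1-3\beta)r$, whose masses $p(h_i)$ lie in an interval of length $\beta r$. We claim that
$$\frac1N\sum_iL(h_i)\ge\tfrac34-9\beta.\tag{5}$$

Consider an independent batch. The $h_i$ agree outside $\mathsf{DIS}(V)$, so $D_{ij}/n$ and $(k_i-k_j)/n$ are averages of $n$ i.i.d. variables. Their means are $\Delta(h_i,h_j)$ and $p(h_i)-p(h_j)$, and each variable has second moment at most $8r$. There are fewer than $N^2$ such averages with $i<j$. By Chebyshev's inequality, all are within $\beta r$ of their means, except with probability
$$\frac{8N^2}{\beta^2nr}\le\beta.$$

When they are, we have
$$\frac1{N^2}\sum_{i,j}D_{ij}\ge(1-\beta)(1-4\beta)nr\ge(1-5\beta)nr.$$
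Also, the $k_i$ lie in an interval of length $2\beta nr$, so $\operatorname{Var}(k)\le(\beta nr)^2$. Lemma 4 gives
$$\frac1N\sum_i\frac{2I(h_i)}{(nr)^2}\ge\tfrac34(1-5\beta)^2-\beta^2\ge\tfrac34-8\beta.$$
This bound survives truncation at $N$, because a truncated term alone contributes $1$ to the average. Taking expectations gives at least $(1-\beta)(\frac34-8\beta)$, which proves (5).

**Size and accuracy of the list.** By (1), members of $H$ have pairwise true distances at least $(1-3\beta)r$. Their masses lie in an interval of length $8r$. Divide it into $8N$ intervals of length $\beta r$. By (4) and (5), each contains the masses of at most $N-1$ members.

Hence $|H|<8N^2$, so $H$ is maximal. Since $h^*\in V'$, some $h\in H$ has $\hat\Delta(h,h^*)\le(1-2\beta)r$. By (1), $\Delta(h,h^*)\le(1-\beta)r$.

**Cost.** Validity gives $P(\mathsf{DIS}(V))\le8\theta r$. So the number $m$ of points sorted in a batch is binomial with mean $O(\theta)$. For a binomial variable, size-biasing and Jensen's inequality give $\mathbb E[m\log m]\le\mathbb Em\cdot\log(1+\mathbb Em)$. The bound now follows from (F1). ∎

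## Appendix D Proof of Theorem 6

At each point of $U$, some member of $H$ differs from a fixed member. Hence $P(U)\le8r|H|\le Ar$, and $|S|>50Arn$ has probability at most $0.02$.

Let $E=\#\{x\in S:\hat y(x)\ne h^*(x)\}$. For each labeler we find an event $\mathcal G$ such that
$$\Pr[\mathcal G]\ge0.96,\qquad\mathbb E[E\,\mathbf 1_{\mathcal G}]\le10qn.\tag{6}$$

**Why (6) suffices.** By Markov's inequality, (6) implies $E\le\beta rn/4$ with probability at least $0.92$. Fix $h\in H$ and put $e(h)=P(U\cap\{h\ne h^*\})$. Since $n\ge n_0$, Chebyshev's inequality puts the empirical frequency of this set within $\beta r/4$ of $e(h)$ with probability at least $0.9$.

So each run gives $h$ a score within $\beta r/2$ of $e(h)$ with probability at least $0.8$. By Hoeffding's inequality and a union bound over $H$, all the medians have this accuracy with probability at least $1-\delta$. The members of $H$ agree outside $U$, so $\Delta(h,h^*)-e(h)$ is the same for all of them. The conclusion of the theorem follows.

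**Direct.** Take $\mathcal G=\{|S|\le50Arn\}$. Then $\mathbb E[E\,\mathbf 1_{\mathcal G}]\le\nu n\le10qn$.

**Vote.** Let $h'$ be the representative that agrees with $h^*$ on the separate sample. It is constant on every cell. By (F2), $\Delta(h',h^*)\le\xi$ with probability at least $0.98$. Let $\mathcal G$ be the event that this holds and $|S|\le50Arn$.

Fix a separate sample for which $\Delta(h',h^*)\le\xi$. Let $W$ be the union of the cells of positive probability on which the conditional mean of $h'(X)Y$ is below $\tau/2$. Condition 2 gives
$$\frac\tau2P(W)\ge\mathbb E[h'(X)Y\mathbf 1_W]\ge\mathbb E[|\bar y(X)|\mathbf 1_W]-2\xi\ge\tau\big(P(W)-q\big)-\frac{q\tau}2.$$
Therefore $P(W)\le3q$.

On any other cell, Hoeffding's inequality shows that the vote differs from $h'$ with probability at most $e^{-k\tau^2/8}\le q/(Ar)$. Thus
$$\mathbb E[E\,\mathbf 1_{\mathcal G}]\le n\Big(\xi+3q+P(U)\frac q{Ar}\Big)\le5qn.$$
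The number of labels is at most $50Arnk=O(r^{2-2\kappa})$.

**Group I and II.** Take $C$ large enough that $n\ge n_0$, and note that $qn\le b\le2qn$. Let $\mathcal G$ be the event that $|S|\le50Arn$ and $I(h^*)\le25\nu'n^2$. By (2) and Markov's inequality, $\Pr[\mathcal G]\ge0.96$. Condition on the instances and the sorted order, and suppose that $\mathcal G$ holds.

For both labelers, put $s=\lfloor50\nu'n^2/b\rfloor$. Call a full group *mixed* if each sign of $h^*$ occurs in it more than $s$ times. Two mixed groups with the same majority sign (ties broken arbitrarily) would create at least $(s+1)b/2>25\nu'n^2$ inversions. So at most two groups are mixed. Together with the incomplete group, they contribute at most $3b\le6qn$ errors.

Now take a full group $G$ that is not mixed. The variables $\zeta_x=Y_x-\bar y(x)$ are conditionally independent and centered, and each lies in an interval of length $2$. Let
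$$R_G=\mathbb E\max_{v\in\mathcal F_G}\sum_{x\in G}v_x\zeta_x.$$
Choose $v^\circ\in\mathcal F_G$ and $s^\circ$ as follows.

- In Group I, $v^\circ$ is the constant vector given by the majority sign of $h^*$ on $G$, and $s^\circ=s$.
- In Group II, $v^\circ=h^*|_G$ and $s^\circ=0$.

In both cases $v^\circ$ differs from $h^*$ at no more than $s^\circ$ points of $G$. The chosen vector $\hat v$ satisfies $\sum_x(\hat v_x-v^\circ_x)Y_x\ge0$. Hence
$$2\sum_{x:\,\hat v_x\ne h^*(x)}|\bar y(x)|=\sum_x(h^*(x)-\hat v_x)\bar y(x)\le2s^\circ+\sum_x(\hat v_x-v^\circ_x)\zeta_x.$$
So the expected number of errors in $G$ at points with $|\bar y|\ge\tau$ is at most $(2s^\circ+R_G)/(2\tau)$.

We claim that
$$\frac{2s^\circ+R_G}{b}\le\frac{q}{25Ar}\,\tau.\tag{7}$$
The right side is $\Theta(r^{\kappa-1})$. Also, $s/b\le50\nu'/q^2=O(\nu'/r^2)$.

In Group I, $R_G\le\sqrt b$. The left side of (7) is therefore $O(\nu'/r^2)+b^{-1/2}$, and (7) holds for small $c$ and large $C$.

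In Group II, every $v\in\mathcal F_G$ has the form $\pm(\mathbf 1-2\cdot\mathbf 1_T)$ with $|T|\le s$, and $|\mathcal F_G|\le(b+1)^d+2$. The sub-Gaussian maximal inequality gives $R_G\le\sqrt b+2\sqrt{2s\ln|\mathcal F_G|}$. The left side of (7) is therefore at most
$$b^{-1/2}+O\Big(\sqrt{\frac{d\nu'\log(b+3)}{r^2b}}\Big).$$
Since $\nu'\le r^2$, we have $\log(b+3)=O(\log C+\log(d/r))$. So (7) holds for large $C$.

There are at most $50Arn/b$ full groups. By (7), the errors just counted total at most $qn$ in expectation. Finally, remove the conditioning. By Condition 2, the expected number of sampled points with $|\bar y|<\tau$ is at most $qn$. Altogether $\mathbb E[E\,\mathbf 1_{\mathcal G}]\le8qn$, which proves (6). The query bounds follow from $50Arn=O(b)$ and (F1). ∎

## Appendix E Proof for A²-LDAC

*Proof of Theorems 7 and 8.* Since $r_j\ge\varepsilon$, the noise assumptions of Theorems 5 and 6 hold in every round. For Theorem 8(a) we also take $c\le\frac14$.

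Assume (1). The first pair $(\mathbb C,r_J)$ is valid because $\frac18\le r_J\le\frac14$. Suppose that $(V,r_j)$ is valid. By Theorems 5 and 6, with conditional probability at least $1-2\delta_j$,
$$\Delta(g,h^*)\le(1-\beta)r_j+\beta r_j=r_j.$$
By (1), $\hat\Delta(g,h^*)\le(1+\beta)r_j$, so $h^*$ survives the update. Every survivor is within true distance $\frac{3r_j}{2(1-\beta)}\le2r_j$ of $g$. The new version space thus has diameter at most $4r_j$, so the next pair is valid if $j\ge1$.

The last round gives error at most $\varepsilon$. The total failure probability is at most $\delta/2+2\sum_j\delta_j\le\delta$.

Round $j$ runs the labeler $O(\log\frac{j+2}\delta)$ times. The label bounds follow from Theorem 6 and the sums
$$\sum_{j=0}^Jr_j^{2-2\kappa}\log\frac{j+2}{\delta}=O(\Lambda_\kappa),\qquad\sum_{j=0}^Jr_j^{-2\kappa}\log\frac{j+2}{\delta}=O\Big(\varepsilon^{-2\kappa}\log\frac1\delta\Big).$$
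They hold on every execution, because a labeler makes no query when $|S|>50Arn$.

On the success event, every round starts from a valid pair. By Theorem 5, the expected number of comparisons made by LDAC in rounds that start from a valid pair is
$$O\Big(\sum_{j=0}^J\theta\log\theta\,\Big(d\log\frac1{r_j}+\log\frac1{\delta_j}\Big)\Big)=O(Q).$$
The Group labelers add $O(b\log b)$ comparisons per run. Here $\log b=O(\log\frac1\varepsilon)$ in Group I and $\log b=O(\log\frac d\varepsilon)$ in Group II. Conditioning on success multiplies these bounds by at most $1/(1-\delta)$.

Finally, at scale $r$, LDAC draws $O(K/r)$ points, a Direct run draws $O(1/r)$, and a Group run draws $O(b/r)$. Summing over rounds and adding the sample for $\hat\Delta$ gives the pool sizes. ∎

## Appendix F Proofs of Lower Bounds

We use one observation twice. Suppose that $h^*\bar y\ge\mu a^{\kappa-1}$ on a set of mass $a$, and $h^*\bar y=1$ elsewhere. Then Condition 2 holds. Indeed, the event in that condition is empty for $q\le a$, and has mass at most $a$ for $q>a$.

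### F.1 Proof of Theorem 9

**Construction.** Put $a=5\varepsilon$, $\alpha=\nu'/a^2$, $\tau=\mu a^{\kappa-1}$ and $M=2^{d-1}$. The assumptions give $\tau\le\alpha\le\frac1{25}$.

Let $\mathcal X=\{o\}\cup\{0,1\}^M$. With probability $1-a$ the instance is $o$. Otherwise its coordinates are independent Bernoulli$(\alpha)$ variables. For $\sigma\in\{-1,1\}$ and $i\le M$, define
$$h_{\sigma,i}(o)=-1,\qquad h_{\sigma,i}(x)=\sigma(1-2x_i).$$
The class has $2^d$ members, so its VC dimension is at most $d$. Also $\theta\le a/\varepsilon=5$. Classifiers with opposite $\sigma$ are at distance at least $a(1-2\alpha)>2\varepsilon$.

The oracle ranks $o$ below all other points and otherwise tosses a fair coin. For every target its error is $a^2\alpha(1-\alpha)\le\nu'$.

Let $\phi(z)=\tau(1-z/\alpha)$. For the target $h_{\sigma,i}$, set $\bar y(o)=-1$ and $\bar y(x)=\sigma\phi(x_i)$. Since $\phi(0)=\tau$ and $-1\le\phi(1)\le-\tau$, Condition 2 holds. For a Bernoulli$(\alpha)$ argument, $\mathbb E\phi=0$ and $\mathbb E\phi^2\le\tau^2/\alpha$.

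**Few labels look like fair coins.** Draw $(\sigma,i)$ uniformly. Suppose that the label budget $\ell$ satisfies
$$\ell\le\frac{\alpha\ln M}{2\tau^2}\qquad\text{and}\qquad\ell\le\frac{\sqrt M}{16\ln(2n+1)}.\tag{8}$$
Condition on which pool points equal $o$. Their labels are known, so we may assume that they are never requested. For a set $T$ of at most $\ell$ other indices and $y\in\{-1,1\}^T$, let
$$W(T,y)=\frac1M\sum_{i=1}^M\prod_{t\in T}\big(1+y_t\phi(X_{t,i})\big).$$
Given the pool instances and $\sigma$, the labels on $T$ equal $y$ with probability $2^{-|T|}W(T,\sigma y)$.

The $M$ products are independent and nonnegative. Each has mean $1$ and second moment at most $e^{\ell\tau^2/\alpha}\le\sqrt M$. Chernoff's method, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$$\Pr[W(T,y)<\tfrac12]\le e^{-\sqrt M/8}.$$
There are at most $(2n+1)^\ell$ pairs $(T,y)$. By (8) and $d\ge10$, all of them satisfy $W\ge\frac12$, except with probability $e^{-\sqrt M/16}\le\frac14$.

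**Failure probability.** Fix such a pool, the comparison answers and the learner's coins. These are independent of the target. The learner is now a binary decision tree over labels, of depth at most $\ell$.

Under either sign $\sigma$, a leaf of depth $t$ is reached with probability at least $2^{-t}/2$. The output at that leaf is more than $\varepsilon$ away from all targets of at least one sign. Since $\sum_{\text{leaves}}2^{-t}=1$, the learner fails with conditional probability at least $\frac14$.

Overall it fails with probability at least $\frac3{16}>\frac18$. So a successful learner violates (8). Since $\alpha/\tau^2=\nu'/(\mu^2a^{2\kappa})$, the theorem follows. ∎

### F.2 Proof of Theorem 10

Take a maximal code in $[k]^d$ whose pairwise Hamming distances exceed $d/\log_2k$. A ball of that radius has at most $2^dk^{d/\log_2k}=4^d$ elements. So the code has at least $(k/4)^d$ words.

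Give each point of $[d]\times[k]$ mass $\varepsilon\log_2k/d$, and put the remaining mass on one point that is always negative. A word $w$ defines the classifier that is positive exactly at the $d$ points $(i,w_i)$. This class has VC dimension at most $d$ and $\theta\le k\log_2k$. Its pairwise distances exceed $2\varepsilon$.

Labels are noiseless, and $Z(x,x')=1$ exactly when $h^*(x)\ge h^*(x')$. Two labels therefore simulate one comparison.

Fix the pool instances and the coins of a learner with $\ell$ queries. It becomes a decision tree of depth at most $2\ell$ that never repeats a point of the domain. A reachable leaf is determined by the positions of its positive answers, of which there are at most $d$. So there are at most $(e\max\{2\ell,d\}/d)^d$ reachable leaves, and each succeeds for at most one target.

Success probability $\frac12$ for a uniformly random target thus requires
$$\big(e\max\{2\ell,d\}/d\big)^d\ge\tfrac12(k/4)^d.$$
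Hence $\max\{2\ell,d\}\ge dk/(8e)>d$, which gives $\ell\ge dk/(16e)$. ∎

### F.3 Proof of Theorem 11

**Construction.** The construction follows the equality case of Cauchy–Schwarz in Lemma 4, where $F$ is linear. Put $a=3(1+\gamma/4)\varepsilon$. On $\mathcal X=\{0,1,\dots,d\}$, give mass $1-a$ to $0$ and mass $a/d$ to every other point. The oracle reports the natural order, breaking ties arbitrarily.

Draw a random classifier $h$ as follows. Set $h(0)=-1$. Independently for each $t\ge1$, set $h(t)=1$ with probability $t/d$. If $h$ is the target, the comparison error is
$$R(h)=2(a/d)^2\,\#\{1\le t<t'\le d:h(t)=1,\ h(t')=-1\}.$$
Let $h'$ be an independent copy of $h$. Riemann sums give
$$\mathbb ER(h)=a^2\Big(2\iint_{0<u<v<1}u(1-v)\,du\,dv+O(1/d)\Big)=a^2\Big(\frac1{12}+O(1/d)\Big),$$
$$\mathbb E\Delta(h,h')=a\Big(\int_0^12u(1-u)\,du+O(1/d)\Big)=a\Big(\frac13+O(1/d)\Big).$$
Here $a^2/12\le(\frac34+\frac\gamma2)\varepsilon^2$ and $a/3=(1+\frac\gamma4)\varepsilon$.

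Changing one coordinate changes $R$ by at most $2a^2/d$ and $\Delta$ by at most $a/d$. By McDiarmid's inequality, there is an absolute constant $c_1>0$ such that, for $d\ge d_0(\gamma)$, each of the events
$$R(h)>(\tfrac34+\gamma)\varepsilon^2\qquad\text{and}\qquad\Delta(h,h')\le\varepsilon$$
has probability at most $e^{-c_1\gamma^2d}$.

A union bound yields a class $\mathbb C$ of $M=\lfloor e^{c_1\gamma^2d/3}\rfloor$ classifiers with pairwise distances above $\varepsilon$, each of which satisfies Condition 3 as a target. Its VC dimension is at most $d$, and $\theta\le a/\varepsilon\le4$.

Set $\bar y(0)=-1$, and $\bar y(t)=\tau h^*(t)$ for $t\ge1$, where $\tau=\mu a^{\kappa-1}$. Then Condition 2 holds.

**Information bound.** Draw $h^*$ uniformly from $\mathbb C$. A proper learner with error at most $\varepsilon$ must output $h^*$ itself. The pool instances, the comparisons and the labels at $0$ are independent of $h^*$. Given $h^*$, any other label has Kullback–Leibler divergence at most $\tau^2$ from a fair coin.

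By the chain rule, $\ell$ adaptively chosen labels give mutual information at most $\ell\tau^2$ about $h^*$. Fano's inequality then yields
$$\ell\tau^2\ge\tfrac78\ln M-\ln2.$$
For $d\ge d_0(\gamma)$, this gives $\ell=\Omega(d/\tau^2)=\Omega(d\varepsilon^{2-2\kappa})$. ∎
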